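# Tempered Sinkhorn Balancing on Metric Costs: A Silver-Ratio Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Amid, Nielsen, Nock and Warmuth approximate optimal transport with tempered exponential measures by running Sinkhorn's algorithm on a tempered seed matrix. In their experiments, the transport cost levels off above the optimum as the regularization vanishes, at a level that falls as the temperature $t$ approaches 1. We ask how high this plateau can be when the costs are distances between $n$ sources and $n$ destinations. For every $t\in[0,1)$, its worst-case ratio to the optimum lies between two positive powers of $n$. As $t\to1$, the exponent tends to $\gamma_\star=\log_2(1+\sqrt2)-1=0.2715\ldots$, and no tuning of the regularization avoids this loss. In the limit, the algorithm minimizes the product of the distances. We show that such a plan costs at most $2n^{\gamma_\star}-1$ times the optimum, which is exact when $n$ is a power of two.

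## Introduction

Entropic regularization makes optimal transport (OT) fast by reducing it to Sinkhorn balancing (Cuturi 2013). Its error is easy to control: with parameter $\lambda$, the plan costs at most $(\ln n)/\lambda$ more than the optimum.

Amid et al. (2023) introduce a second parameter, a temperature $t$, through tempered exponential measures (TEMs). Their algorithm keeps Sinkhorn's iterations and changes the seed matrix. It does not solve their regularized problem exactly, and they assess its accuracy by experiments. For the expected cost, their Figure 3 shows an error that reaches a plateau as $\lambda$ grows. The plateau gets lower as $t$ approaches 1, the entropic case.

This paper asks how high the plateau can be, and whether it disappears as $t\to1$. For arbitrary costs it is unbounded already for $n=2$, so we study metric costs. We prove that the ratio to the optimum is then polynomial in $n$, whatever the marginals and the spread of the distances. We also prove that the plateau does not disappear: its worst-case exponent converges to a constant determined by the silver ratio $1+\sqrt2$.

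The main text states the results. The proofs are in the appendix.

## Definitions

### Metric Instances

An *instance of size $n$* consists of at most $n$ sources $x_i$ and at most $n$ destinations $y_j$ in a metric space, with positive probability vectors $r$ and $c$. Points may coincide. The cost matrix is $M_{ij}=d(x_i,y_j)$, and the instance is *positive* if all $M_{ij}>0$. We write $\Pi(r,c)$ for the transport polytope and
$$d_M(r,c)=\min_{Q\in\Pi(r,c)}\langle Q,M\rangle .$$

The *balancing* of a positive matrix $K$ is the unique element of $\Pi(r,c)$ of the form $(U_iK_{ij}V_j)$ with $U,V>0$ (Sinkhorn 1967). It minimizes $\langle P,\ln P-\ln K\rangle$ over $\Pi(r,c)$.

### Tempered Balancing

Let $t\in[0,1)$, $t^*=1/(2-t)$ and $\exp_t(z)=[1+(1-t)z]_+^{1/(1-t)}$. For the expected cost, Algorithm 2 of Amid et al. (2023) balances the entrywise $1/t^*$-th power of the seed $1/\exp_t(\lambda M/t^*)$. This power is proportional to
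$$(M+\tau)^{-\beta},\qquad \beta=\frac{2-t}{1-t}\ge2,\qquad \tau=\frac1{(1-t)(2-t)\lambda}.$$
We call its balancing $P_{t,\lambda}$. This is the co-density of the TEM that the algorithm returns. On a positive instance, the *plateau plan* $P_t$ is the balancing of $M^{-\beta}$. Our object of study is
$$R_t(n)=\sup\frac{\langle P_t,M\rangle}{d_M(r,c)},$$
where the supremum is over positive instances of size $n$. A *minimum-product plan* is a minimizer of $\langle P,\ln M\rangle$ over $\Pi(r,c)$. Throughout,
$$\omega=1+\sqrt2,\qquad \gamma_\star=\log_2\omega-1 .$$

**Remark 1.** Take uniform marginals, $M_{11}=M_{22}=1$, $M_{12}=D$ and $M_{21}=1/D$. Then $P_t$ is uniform and costs more than $D/4$, while the optimum is at most 1. So no bound is possible without the triangle inequality.

## Related Work

The error of entropic OT is well understood (Altschuler, Weed and Rigollet 2017; Weed 2018). The plan $P_t$ is the entropic plan for the cost $\ln M$, so these bounds control only the geometric mean of its distances. It is also the doubly constrained gravity model with power-law deterrence (see Wilson 1967). Sharify, Gaubert and Grigori (2011) use the convergence of balanced entrywise powers to solve assignment problems. We know of no earlier bound on the ratio $R_t(n)$.

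The closest results concern matchings. Reingold and Tarjan (1981) proved that greedy matching in a metric space has ratio $\Theta(n^{\log_2(3/2)})$. Emek, Langner and Wattenhofer (2011) obtained the same order for stable matchings, including bipartite ones. From these works we borrow the reduction to alternating cycles and the Cantor-like shape of the bad instances.

Concave costs are studied by McCann (1999), and logarithmic costs on Poisson points by Holroyd, Janson and Wästlund (2020). Ottolini and Steinerberger (2025) analyze greedy matching for concave costs and observe that it resembles the minimum-product matching. Theorem 1 shows that the worst-case exponents of the two differ: about $0.585$ against $0.272$.

Our upper bound for $t<1$ charges losses to the growth of the number of points in balls, an idea familiar from Fakcharoenphol, Rao and Talwar (2004).

## The Plateau of Tempered Balancing

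### The Role of the Plateau Plan

**Proposition 1.** *On a positive instance, $P_{t,\lambda}\to P_t$ as $\lambda\to\infty$, and every limit point of $P_t$ as $t\to1$ is a minimum-product plan. On every instance of size $n$, and for every $\lambda>0$,*
$$\langle P_{t,\lambda},M\rangle+\tau\le R_t(n)\,\big(d_M(r,c)+\tau\big).$$

Letting $t\to1$ first and then $\lambda\to\infty$ gives an optimal plan. The opposite order gives a minimum-product plan, whose worst case we can determine exactly.

### The Limit $t\to1$

**Theorem 1.** *On a positive instance of size $n$, every minimum-product plan $P$ satisfies*
$$\langle P,M\rangle\le(2n^{\gamma_\star}-1)\,d_M(r,c).$$
*If $n$ is a power of two, the factor cannot be lowered, even for instances on the line with uniform marginals and a unique minimum-product plan.*

### Fixed Temperatures

Theorem 1 does not bound $R_t(n)$ for any fixed $t$. The plan $P_t$ has full support, and its tiny entries may sit on very long distances. The next two theorems fix $t$ and let $n$ grow.

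**Theorem 2 (upper bounds).**

1. *There are absolute constants $C$ and $\gamma$ such that $R_t(n)\le Cn^\gamma$ for all $t\in[0,1)$ and all $n$.*
2. *For every $\gamma>\gamma_\star$, there are $t_0<1$ and $C$ such that $R_t(n)\le Cn^\gamma$ for all $t\in[t_0,1)$ and all $n$.*

**Theorem 3 (lower bounds).**

1. *For all $t\in[0,1)$ and all $n$, we have $R_t(n)\ge n^{1-t^*}/3$.*
2. *For every $\gamma<\gamma_\star$, there is $t_0<1$ such that each $t\in[t_0,1)$ satisfies $R_t(n)\ge c_tn^\gamma$ for some $c_t>0$ and all $n$. The instances lie on the line.*

Together, they give the main result:
$$\lim_{t\to1}\ \liminf_{n\to\infty}\frac{\ln R_t(n)}{\ln n}=\lim_{t\to1}\ \limsup_{n\to\infty}\frac{\ln R_t(n)}{\ln n}=\log_2(1+\sqrt2)-1 .$$

The exponent does depend on $t$, since it is at least $1/2$ at $t=0$. The first lower bound comes from spreading mass over many destinations, an effect that fades as $t\to1$. The second comes from the concavity of the logarithm, which remains.

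### Tuning the Regularization

A finite $\lambda$ can beat the plateau on a given instance. It cannot do so in the worst case.

**Proposition 2.** *Let $t\in[0,1)$ and $0<R<R_t(n)$. Some instance of size $n+2$ satisfies $\langle P_{t,\lambda},M\rangle>R\,d_M(r,c)$ for every $\lambda>0$.*

## Conclusions

On metric costs, tempered balancing approximates OT within a polynomial factor, and no fixed temperature does better than a power of $n$. The exponent tends to $\gamma_\star$ as $t\to1$. These statements concern the worst case of the algorithm with the expected-cost seed. They do not concern the exact regularized optimum, or the random costs used in the experiments of Amid et al. (2023). We have not determined the exponent at a fixed $t$. In particular, we do not know whether $R_0(n)=\Theta(\sqrt n)$.

# Appendix

## A Primer on Necklaces and Cantor Instances

### A Two-Variable Inequality

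Set
$$\delta=\frac1{1+\gamma_\star},\qquad \kappa_0=2-\sqrt2,\qquad \kappa=\kappa_0\delta,\qquad \varphi(x)=x^\delta-\kappa\ln x .$$
Then $\omega^\delta=2$ and $3/4<\delta<1$. The minimum of $\varphi$ on $(0,\infty)$ is $\kappa_0(1-\ln\kappa_0)>1/2$.

**Lemma 1.** *For all $x,y>0$, we have $\varphi(x)+\varphi(y)\ge\varphi(x+y+1)$.*

*Proof.* Let $\Delta(x,y)$ be the left side minus the right side, and suppose that $\Delta$ takes a negative value. For $x\le y$,
$$\Delta\ge\varphi(x)-\delta(x+1)y^{\delta-1}.$$
So $\Delta$ is eventually positive if $x\to\infty$, or if $x$ stays bounded and $y\to\infty$. It tends to $+\infty$ if $x\to0$ with $y$ bounded. Hence $\Delta$ attains a negative minimum, at which $\varphi'(x)=\varphi'(y)=\varphi'(x+y+1)$.

The function $\varphi'$ strictly increases and then strictly decreases, so it takes no value three times. Thus $x=y$, and
$$0=\varphi'(x)-\varphi'(2x+1)=\delta\int_{1/(2x+1)}^{1/x}\big((1-\delta)z^{-\delta}-\kappa_0\big)\,dz .$$
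The integrand decreases in $z$, and both endpoints decrease in $x$. So the average of the integrand strictly increases in $x$, and the equation has at most one solution. Since $2\omega+1=\omega^2$ and $\varphi'(\omega)=\varphi'(\omega^2)=\delta\sqrt2/\omega$, the solution is $x=\omega$. But $\Delta(\omega,\omega)=0$, a contradiction. ∎

### Necklaces

A *necklace* is a circle cut into consecutive arcs of positive lengths $o_1,a_1,\dots,o_q,a_q$. Deleting a nonempty set of $a$-arcs leaves the same number of *remaining arcs*. The necklace is *stable* if, for every such set, the product of the remaining lengths is at least the product of the deleted lengths.

**Lemma 2.** *In a stable necklace, let $a_{(1)}\ge a_{(2)}\ge\cdots$ be the sorted $a$-lengths, and let $\Sigma=\sum_k o_k^\delta$. Then*

(a) *$j\,a_{(j)}^\delta\le2\Sigma$ for every $j$;*

(b) *the circumference is at most $2\Sigma^{1/\delta}$.*

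*Proof.* Let $\mathcal L_j$ list the remaining lengths after deleting the $j$ longest $a$-arcs. Define
$$X_j=\sum_{L\in\mathcal L_j}\ln L-\sum_{i\le j}\ln a_{(i)}\ge0,\qquad \Phi_j=\sum_{L\in\mathcal L_j}L^\delta-\kappa a_{(j)}^\delta X_j .$$
For $j\ge2$, restoring $a=a_{(j)}$ merges two arcs $L',L''$ into $L=L'+a+L''$. Lemma 1 at $(L'/a,L''/a)$ gives
$$L'^\delta+L''^\delta-L^\delta\ge\kappa a^\delta\ln\frac{L'L''}{aL}=\kappa a^\delta(X_j-X_{j-1}).$$
Therefore
$$\Phi_j\ge\sum_{L\in\mathcal L_{j-1}}L^\delta-\kappa a_{(j)}^\delta X_{j-1}\ge\Phi_{j-1}.\tag{1}$$
As $\Phi_q\le\Sigma$, every $\Phi_j$ is at most $\Sigma$.

Since $X_j\le\sum_{L\in\mathcal L_j}\ln(L/a_{(j)})$, we have $\Phi_j\ge a_{(j)}^\delta\sum_{L\in\mathcal L_j}\varphi(L/a_{(j)})$. This proves (a).

Part (b) is immediate for $q=1$. Otherwise, scale so that $a_{(2)}=1$, and write $A=a_{(1)}$ and $\mathcal L_1=\{L\}$. From $X_1\ge0$ we get $1\le A\le L$. From $X_2\ge0$ we get $L\ge1+2\sqrt A\ge3$. By (1), $\Sigma\ge L^\delta-\kappa\ln(L/A)$. Since $3^{1/4}>2\kappa_0$,
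$$\kappa\ln\frac LA\le\kappa\,\frac{L-A}{\sqrt{LA}}\le\delta L^{\delta-1}\,\frac{L-A}2\le L^\delta-\Big(\frac{L+A}2\Big)^\delta .$$
So $L+A\le2\Sigma^{1/\delta}$. ∎

### Cantor Instances

Fix $w\in(7/3,\omega)$, so that $w-2>1/3$ and $w(w-2)<1$. A *block of level $j$* is an interval of length $w^j$. For $j\ge1$, it has two children of level $j-1$, one at each end, separated by a *gap* of length $(w-2)w^{j-1}$. A block of level 0 has a destination at its left end and a source at its right end.

A root block of level $k$ thus contains $n=2^k$ sources and destinations, which we index from left to right. If $r=c$, the diagonal plan shows that $d_M(r,c)\le1$. For a source $x$, we write $I_0\subset\dots\subset I_k$ for the blocks containing it.

## Proofs

### Proof of Proposition 1

A matrix $P\in\Pi(r,c)$ is the balancing of $K$ exactly when the entrywise quotient $P/K$ has rank one. This condition is closed. By compactness and uniqueness, balancing is continuous in the positive data $(K,r,c)$. Hence $P_{t,\lambda}\to P_t$.

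The plan $P_t$ minimizes $\langle P,\ln M\rangle+\beta^{-1}\langle P,\ln P\rangle$, and the second term tends to zero uniformly as $t\to1$. This gives the second claim.

Finally, take the $\ell_1$ product of the metric space with two points at distance $\tau$. Put the sources in one layer and the destinations in the other. This positive instance has cost matrix $M+\tau$ and plateau plan $P_{t,\lambda}$, which gives the inequality. ∎

### Proof of Theorem 1

**Upper bound.** Let $Q$ be optimal for $M$. Send $P$ from sources to destinations and $Q$ from destinations to sources. This is a circulation, so it is a positive combination of simple cycles.

Each cycle gives a necklace with $q\le n$, whose $a$-arcs come from $P$ and whose $o$-arcs come from $Q$. Choose some $a$-arcs, and rematch the source of each to the destination of the previous chosen one. By optimality of $P$, this does not decrease the product of the distances. Each new distance is at most the corresponding remaining arc, so the necklace is stable.

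Lemma 2(b) and Hölder's inequality give
$$\sum a_k+\sum o_k\le2n^{\gamma_\star}\sum o_k .$$
Summing over the cycles proves the bound.

**Sharpness.** Take a Cantor instance with uniform marginals. Give the root the label $v=1$. A left child inherits its parent's label, and a right child gets that label divided by $w$. A destination has the label of its level-0 block. The *score* of $y$ for a source $x$ is $|x-y|/v(y)$.

By induction, a destination of a block $I$ at distance $\xi|I|$ from its right end has label at most $\xi v(I)$. So, for any $x$ at or beyond the right end of $I$, the left end of $I$ has the least score in $I$. For $x$ to the left of $I$, it has strictly the least score.

Fix a source $x$ other than the last one, and put $s_j=w^j/v(I_j)$. Let $I_l$ be the lowest left child containing $x$. Then $x$ is the right end of $I_l$, and $s_j\ge ws_l$ for $j>l$. The scores are as follows.

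- In $I_l$, they are at least $s_l$.
- In the sibling of $I_l$, the least score is $w(w-2)s_l<s_l$, attained only at the next destination to the right of $x$.
- In the sibling of $I_j$, for $j>l$, they are at least $w(w-2)s_j$ if $I_j$ is a left child, and at least $(w-1)s_j/w$ otherwise. Both bounds exceed $w(w-2)s_l$.

So the next destination is the unique best one for $x$. For the last source, the first destination is among the best.

Subtracting $\ln v(y_j)$ from column $j$ of $\ln M$ does not change the minimizers. Hence the cyclic shift is the unique minimum-product plan. Its cost is $2(w/2)^k-1$, which tends to $2n^{\gamma_\star}-1$ as $w\to\omega$. ∎

### Proof of Theorem 2

Fix a positive instance. Write its plateau plan as $P_{ij}=U_iV_jM_{ij}^{-\beta}$, and let $Q$ be optimal for $M$. We follow a random walk that alternates between $P$ and $Q$, and use induction on the number of destinations in a ball.

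The argument uses four parameters: $\varepsilon\in(0,1/100]$, an integer $i_0\ge2$, $\gamma>0$ and $\Gamma\ge1$. They are chosen in Steps 6 and 7. Put
$$\Theta=1+\varepsilon,\qquad \theta=\frac1{500(\Gamma+1)},\qquad \Lambda_i=\Big(\frac{(8/\varepsilon)^{i+1}}{\theta}\Big)^{1/\gamma},$$
$$\xi_i=\Theta^{-\beta\max\{i_0-1,\;i-2\}},\qquad \eta=\frac8\varepsilon\sum_{i\ge0}\Lambda_i^2\xi_i .$$

**Step 1: the walk and its wells.** From a source $x$, the walk *jumps* to $y_j$ with probability
$$\frac{V_j\,d(x,y_j)^{-\beta}}{Z(x)},\qquad Z(x)=\sum_jV_j\,d(x,y_j)^{-\beta}.$$
From a destination $y_j$, it *moves* to $x_i$ with probability $Q_{ij}/c_j$. The walk is irreducible. In stationarity, a jump has mean length $\langle P,M\rangle$ and a move has mean length $d_M(r,c)$.

For a stopping time $T$, let $W_T$ be the total length of the moves among the first $T$ steps. Let $J_T$ be the total length of the jumps among the first $T-1$ steps.

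Let $N(p,R)$ count the destinations in the closed ball $B(p,R)$. Define
$$h(p,R)=\sum_jV_j\min\{1,R/d(p,y_j)\}^\beta,\qquad F(p,R)=\frac{h(p,R)}{R^\beta},\qquad \psi=hN .$$
The function $h$ is nondecreasing in $R$, and $F$ is nonincreasing in $R$. The total $V$-weight in $B(p,R)$ is at most $h(p,R)$. Termwise comparison gives
$$h(p,R)\le h\big(p',R+d(p,p')\big).\tag{2}$$

A pair $(y,\rho)$, with $y$ a destination and $\rho>0$, is a *well* if
$$\psi(y,2\rho)\le\Theta^\beta\,\psi(y,\varepsilon\rho).$$
By monotonicity, the same inequality then holds for $h$ and for $N$ separately. The well is *proper* if some state of the walk lies outside $B(y,\rho)$.

Consider a jump from $x$ to $y$ of length $a$. Its *scale* $b$ is the largest integer power of two that is at most $a$. Put $\rho_i=(b/2)(\varepsilon/2)^{i+1}$, so that
$$2\rho_{i+1}=\varepsilon\rho_i,\qquad 4\rho_0\le\varepsilon a,\qquad a/\rho_i\le(8/\varepsilon)^{i+1}.$$
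The *depth* of the jump is the least $i$ for which $(y,\rho_i)$ is a well. It exists because $\psi(y,\cdot)$ is bounded away from zero, and this well is proper. Each earlier index fails the well inequality. Since $4\rho_i\le2\rho_{i-1}$ for $i\ge1$, it follows that
$$\psi(y,4\rho_i)\le\Theta^{-\beta(i-1)_+}\,\psi(y,\varepsilon a).\tag{3}$$

**Step 2: three kinds of jumps.** Fix a well $(y_0,\rho)$. Let $\Omega=B(y_0,\rho)$ and $m=N(y_0,2\rho)$. A jump with both ends in $\Omega$ has $a\le2\rho$ and $B(y,2\varepsilon a)\subset B(y_0,2\rho)$. Such a jump, of depth $i$, is called

- *sinking* if $(a/\rho_i)\,N(y,2\rho_i)^\gamma\le\theta m^\gamma$;
- *regular* if it is not sinking, $i\le i_0$, and $h(y,\varepsilon a)\ge\Theta^{-\beta(i_0-1)}a^\beta F(x,\varepsilon a)$;
- *rare* otherwise.

A jump that is not sinking satisfies
$$N(y,2\rho_i)>m/\Lambda_i .\tag{4}$$
With (3), this gives $h(y,4\rho_i)\le\Lambda_i\Theta^{-\beta(i-1)_+}h(y,\varepsilon a)$. Also, (2) gives $h(y,\varepsilon a)\le h(x,\Theta a)\le\Theta^\beta a^\beta F(x,\varepsilon a)$. Treating $i\le i_0$ and $i>i_0$ separately, we find that every rare jump satisfies
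$$h(y,4\rho_i)\le\Lambda_i\xi_i\,a^\beta F(x,\varepsilon a).\tag{5}$$

**Step 3: rare jumps contribute little.** For a source $x\in\Omega$, let $\bar a(x)=\mathbb E_x\min\{a,\rho\}$, where $a$ is the length of the jump from $x$. We claim that
$$\mathbb E_x\big[a\,\mathbf 1_{\text{rare}}\big]\le\eta\,\bar a(x).\tag{6}$$

Scan the rare jumps from $x$ of scale $b$ and depth $i$ in order of increasing length. Select a jump if its ball $B(y,2\rho_i)$ is disjoint from the balls already selected. By (4), at most $\Lambda_i$ jumps are selected. Every scanned jump ends within $4\rho_i$ of the end of a selected jump that is no longer than itself.

By (5), the scanned jumps therefore contribute at most $2b\Lambda_i^2\xi_iF(x,\varepsilon b)/Z(x)$ to the left side of (6). Write $d_j=d(x,y_j)$. Summing over the scales $b\le2\rho$ and using $\beta\ge2$,
$$\sum_b bF(x,\varepsilon b)=\sum_j\frac{V_j}{d_j^\beta}\sum_b b\min\Big\{1,\frac{d_j}{\varepsilon b}\Big\}^\beta\le\frac4\varepsilon Z(x)\,\bar a(x).$$
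Summing over $i$ proves (6).

**Step 4: leaving a well takes length.** Suppose the well is proper. Start the walk at $y_0$, and let $S$ be its exit time from $\Omega$, which has finite mean. Conditioning on each source visited before time $S$ gives
$$\mathbb E\sum_{\text{sources }x\text{ visited before }S}\bar a(x)\le\mathbb EJ_S+\rho,\tag{7}$$
where visits are counted with multiplicity. We claim that
$$\rho\le103\,\mathbb E[J_S+W_S].\tag{8}$$

Let $x$ be a source within $\rho/100$ of $y_0$. Termwise, $h(x,R)\le R^{\beta-1}Z(x)\bar a(x)$ for $R\le\rho$. The well inequality and (2) give $h(y_0,\rho)\le\Theta^\beta h(x,\rho/50)$. So the jump from $x$ leaves $\Omega$ with probability at most
$$\Big(\frac{100}{99}\Big)^\beta\frac{h(y_0,\rho)}{\rho^\beta Z(x)}\le\Big(\frac{101}{99}\Big)^\beta50^{1-\beta}\,\frac{\bar a(x)}\rho\le\frac{\bar a(x)}{40\rho}.$$
Unless the walk exits by such a jump, $J_S+W_S\ge\rho/100$. By (7),
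$$1\le\frac{\mathbb EJ_S+\rho}{40\rho}+\frac{100\,\mathbb E[J_S+W_S]}\rho,$$
and (8) follows.

**Step 5: the induction.** Assume the following two statements, in which $C_1\ge2$ is an absolute constant.

**(H1)** For every well, and every path of the walk that starts at $y_0$ and stays in $\Omega$,
$$G\le\Gamma O+C_1\varepsilon\rho .$$
Here $G$ is the total length of the regular jumps, and $O$ is the total length of all other steps.

**(H2)** $104(\Gamma+1)\eta+103C_1\varepsilon\le1/2$.

We show by induction on $m$ that, for every proper well, the walk from $y_0$ has a stopping time $T\ge1$ of finite mean with
$$\rho+\mathbb EJ_T\le\theta^{-1}m^\gamma\,\mathbb EW_T .\tag{9}$$

Let $D$ and $D'$ be the total lengths of the sinking and rare jumps among the first $S-1$ steps. By (H1),
$$J_S+W_S\le(\Gamma+1)(W_S+D+D')+C_1\varepsilon\rho .$$
By (6) and (7), $\mathbb ED'\le\eta(\mathbb EJ_S+\rho)$. With (8) and (H2), this yields $\mathbb E[J_S+W_S]\le2(\Gamma+1)\mathbb E[W_S+D]$. Using (8) again,
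$$\rho+\mathbb EJ_S\le208(\Gamma+1)\,\mathbb E[W_S+D].\tag{10}$$

A sinking jump has $N(y,2\rho_i)<m$, so the induction hypothesis supplies a stopping rule for its well $(y,\rho_i)$. When $m=1$ there are no sinking jumps.

After a sinking jump before time $S$, start an *episode* governed by that rule, unless an earlier episode is still running. The last step of one episode may start the next. Let $T$ be the later of $S$ and the end of the last episode. This is a stopping time of finite mean.

Write $J'$ and $W'$ for the analogues of $J_T$ and $W_T$ within an episode. Conditionally on the past up to its initiating jump, of length $a$,
$$\mathbb E[a+J']\le\frac a{\rho_i}\big(\rho_i+\mathbb EJ'\big)\le\frac a{\rho_i}\,\theta^{-1}N(y,2\rho_i)^\gamma\,\mathbb EW'\le m^\gamma\,\mathbb EW'.$$
Let $H$ be the sum of $a+J'$ over all episodes. The episodes contain disjoint sets of moves, so $\mathbb EH\le m^\gamma\mathbb EW_T$. By construction, $D\le H$ and $J_T\le J_S+H$. Now (10) gives (9).

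To bound $R_t(n)$, take $\rho$ so large that $B(y_0,\varepsilon\rho)$ contains all states. This is a well with $m\le n$. In place of the exit time, use a large deterministic $S$. Then (7) still holds, and (8) holds once $S$ is large. So the same argument gives (9).

By convergence to stationarity,
$$\mathbb EJ_T\ge\tfrac S2\langle P,M\rangle-o(S),\qquad \mathbb EW_S=\tfrac S2\,d_M(r,c)+o(S).$$
Moreover, $W_T-W_S$ is at most the largest $W'$ among at most $S$ episodes. These have finitely many possible laws, each integrable, so this maximum has mean $o(S)$. Letting $S\to\infty$ gives
$$R_t(n)\le\theta^{-1}n^\gamma .$$
It remains to choose parameters satisfying (H1) and (H2).

**Step 6: parameters for $t$ near 1.** Take $\Lambda$ large, and set
$$i_0=2,\qquad \varepsilon=(\ln\Lambda)^{-2},\qquad \Gamma=C_1(\Lambda\ln\Lambda)^{\gamma_\star}.$$
Define $\gamma$ by $\Lambda_2=\Lambda$. Then $\gamma\to\gamma_\star$ as $\Lambda\to\infty$. For fixed $\Lambda$, we have $\eta\to0$ as $\beta\to\infty$. So (H2) holds when $\Lambda$ is large and $\beta$ is large in terms of $\Lambda$. We now prove (H1).

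For a regular jump $e$ from $x_e$ to $y_e$ of length $a_e$, put $v_e=h(y_e,\varepsilon a_e)^{1/\beta}$. Extend this notation to $e=0$ with $a_0=\rho$. Let $f$ be a regular jump, and let $R=d(y_e,x_f)+\varepsilon a_e+\varepsilon a_f$. By (2), the monotonicity of $F$ and regularity,
$$v_e\le R\,F(x_f,\varepsilon a_f)^{1/\beta}\le\Theta Rv_f/a_f .$$
Also, $v_f\le h(y_0,2\rho)^{1/\beta}$ by (2). With the well inequality, we get
$$\frac{v_e}{v_f}\le\Theta\,\frac{d(y_e,x_f)+\varepsilon a_e+\varepsilon a_f}{a_f},\qquad v_f\le\Theta v_0 .\tag{11}$$

*Splitting the path.* For each scale $b$, choose a maximal family of regular jumps of that scale whose balls $B(y,2\varepsilon b)$ are disjoint. By (4), it has at most $\Lambda$ members. Give every regular jump a *type*: a member of the family of its scale whose ball meets its own. Two jumps of the same type end within $8\varepsilon b$ of each other.

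Cut the path after each regular jump, and discard what follows the last one. View each piece as a directed edge from the type of the preceding regular jump to the type of its own regular jump. The first piece starts at an extra vertex. These edges form a walk, which splits into simple cycles and one simple path from the extra vertex.

Fix one such component. Let $O'$ be the total length of its non-regular steps, and let $a^*$ be the length of its longest regular jump. It has at most $\Lambda$ regular jumps of each scale. Those of scale at most $a^*/\Lambda^2$ thus have total length at most $4a^*/\Lambda$.

Number the other regular jumps $1,\dots,q$ in order, so that $q\le3\Lambda\log_2\Lambda$. By the triangle inequality, there are $o_k\ge0$ with
$$d(y_{k-1},x_k)\le8\varepsilon a_{k-1}+o_k,\qquad \sum_ko_k\le O'+5a^*/\Lambda .$$
Here index 0 means $q$ for a cycle, and refers to $(y_0,\rho)$ for the path.

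*Applying Lemma 2.* Form the necklace
$$a_k'=a_k/\Theta^2,\qquad o_k'=o_k+9\varepsilon a_{k-1}+\varepsilon a_k+(a_k-a_k').$$
Delete a nonempty set of $a'$-arcs. If $e,f$ are consecutive deleted arcs, the remaining arc between them is at least the numerator in (11).

For a cycle, multiplying (11) around the deleted arcs proves stability. For the path, multiply (11) along the deleted arcs, starting from $e=0$. The first numerator is at most the remaining arc that wraps around the necklace. The last deleted jump has $v_f\le\Theta v_0$, which costs one more factor $\Theta$. So this necklace is stable too.

Let $\Sigma=\sum o_k'^\delta$. Let $\chi=1$ for the path and $\chi=0$ for a cycle. Lemma 2(a) gives $\sum a_k'^\delta\le2(1+\ln q)\Sigma$. Subadditivity of $z^\delta$ gives
$$\Sigma\le\sum o_k^\delta+\chi(9\varepsilon\rho)^\delta+13\varepsilon^\delta\sum a_k'^\delta .$$
For large $\Lambda$ we have $52\varepsilon^\delta(1+\ln q)\le1$, because $2\delta>1$. Hence
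$$\Sigma\le2\sum o_k^\delta+2\chi(9\varepsilon\rho)^\delta .$$
By Lemma 2(b) and Hölder's inequality, with an absolute constant $C$,
$$\sum a_k\le Cq^{\gamma_\star}\big(O'+5a^*/\Lambda\big)+C\chi\varepsilon\rho .$$
Since $a^*\le\sum a_k$ and $q^{\gamma_\star}/\Lambda\to0$, the term in $a^*$ can be absorbed into the left side. The omitted short jumps have total length at most $\sum a_k$.

Summing over the components proves (H1), with an absolute $C_1$. This proves part 2 of the theorem.

**Step 7: parameters for $2\le\beta\le\beta_0$.** Take $\Gamma=2$. Choose $\varepsilon$ so small that $\Theta^{\beta_0}<2$ and $103C_1\varepsilon\le1/4$.

If $\Lambda_i\le\Theta^{(i+1)/2}$ for all $i$, then
$$\eta\le\frac8\varepsilon\sum_{i\ge0}\Theta^{\,i+1-2\max\{i_0-1,\;i-2\}},$$
which tends to zero as $i_0\to\infty$. Choose $i_0$ large enough for this bound to imply (H2). Then choose $\gamma$ so large that these bounds on $\Lambda_i$ hold and $\Lambda_{i_0}\le2$.

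Let $g(p)$ be the least radius of a ball around $p$ that contains more than half of the $m$ destinations in $B(y_0,2\rho)$. The function $g$ is nonnegative and 1-Lipschitz. The well inequality for $N$ gives $g(y_0)\le\varepsilon\rho$.

For a regular jump from $x$ to $y$, (4) gives $g(y)\le\varepsilon a$. The balls defining $g(x)$ and $g(y)$ intersect, so $g(x)\ge(1-\varepsilon)a$. Thus a regular jump lowers $g$ by at least $a/2$, while any other step raises it by at most its length. Hence $G\le2O+2\varepsilon\rho$, which is (H1).

This covers every bounded range of $\beta$. Together with part 2, it proves part 1. ∎

### Proof of Theorem 3

**Part 1.** Put $x_i$ and $y_i$ at distance 1, and all other pairs of points at distance $n^{1/\beta}=n^{1-t^*}$. With uniform marginals, the optimum is 1. The off-diagonal mass of $P_t$ is $(n-1)/(2n-1)$, which is at least $1/3$ for $n\ge2$. The case $n=1$ is trivial.

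**Part 2.** We use a Cantor instance, and show that the flow across its gaps decays slowly with their level.

**Step 1: the instance.** Let $\zeta=w^{-\beta}$. Give the root weight $V=1$. A right child receives the fraction $\zeta$ of its parent's weight, and a left child receives the rest. This assigns a weight $V_j$ to each destination.

Consider the Markov chain on $[n]$ whose transition probabilities are proportional to $V_j|x_i-y_j|^{-\beta}$. Let $r=c$ be its stationary law. Its stationary flow is a balancing of $M^{-\beta}$, so it equals $P_t$.

We claim that the destinations of a block $I$ within $\xi|I|$ of its right end have weight at most $\xi^\beta V(I)$. This is clear at level 0, and we use induction on the level.

- For $\xi\le1/w$, apply the hypothesis to the right child.
- For $1/w\le\xi\le1-1/w$, the weight is at most $\zeta V(I)$.
- For $\xi=(w-1+u)/w$ with $u\in[0,1]$, we need $(\zeta+(1-\zeta)u^\beta)^{1/\beta}\le\xi$. The left side is convex in $u$, the right side is affine, and the inequality holds at both endpoints.

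Consequently, if $x$ lies at distance $g|I|$ to the right of $I$, with $g\ge1/3$, then
$$\sum_{y\in I}\frac{V_y}{|x-y|^\beta}\le\frac{V(I)}{|I|^\beta}\int_0^1\frac{\beta\xi^{\beta-1}\,d\xi}{(g+\xi)^\beta}\le\frac{4\beta V(I)}{(x-\min I)^\beta}.\tag{12}$$

**Step 2: backward jumps are dominated.** The *level* of a jump from a source to a destination is the level of the smallest block containing both. The jump is *backward* if it goes left, and *forward* otherwise.

Fix a source $x$. Let $z_j$ be the sum of $V_y|x-y|^{-\beta}$ over its jumps of level $j$, and put $z_{-1}=0$. These jumps are backward exactly when $j=0$ or $I_{j-1}$ is a right child.

Put $\sigma_j=V(I_j)w^{-j\beta}$. Then $\sigma_{j-1}=\sigma_j$ if $I_{j-1}$ is a right child, and $\sigma_{j-1}=(1-\zeta)w^\beta\sigma_j\ge\sigma_j$ otherwise. We always have $z_j\ge\zeta\sigma_j$, and $z_j\ge(1-\zeta)\sigma_j$ at backward levels. Hence, for every $l$,
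$$\max\{z_l,z_{l-1}\}\ge(1-\zeta)\sigma_l .$$

Fix an integer $\nu\ge1$ such that $\varepsilon=w^{-\nu}$ satisfies $w(w-2+2\varepsilon)<1-\varepsilon$. We claim that every backward level $j$ satisfies
$$z_j\le\eta\sum_{l\ge j-\nu-1}z_l+C_\beta z_k,\tag{13}$$
where $\eta$ and $C_\beta$ do not depend on $k$ or $x$, and $\eta\to0$ as $\beta\to\infty$.

*Case 1: some $I_l$ with $j-\nu\le l<j$ is a left child.* Then $\sigma_l\ge(1-\zeta)w^\beta\sigma_j$. Since $x-\min I_j\ge(w-1)w^{j-1}$, (12) gives
$$z_j\le4\beta\Big(\frac w{w-1}\Big)^\beta\sigma_j\le16\beta(w-1)^{-\beta}\max\{z_l,z_{l-1}\}.$$

*Case 2: there is no such $l$.* Then $x$ is within $\varepsilon w^j$ of the right end of $I_j$, so $z_j\le4\beta(1-\varepsilon)^{-\beta}\sigma_j$. Let $l\ge j$ be least such that $I_l$ is a left child or the root. Then $\sigma_l=\sigma_j$.

If $l=k$, then level $k$ is backward and $z_k\ge(1-\zeta)\sigma_j$. This gives the last term of (13).

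Otherwise, the sibling of $I_l$ has weight at least $(1-\zeta)^\nu\zeta V(I_l)$ within $\varepsilon w^l$ of its left end. Therefore
$$z_{l+1}\ge(1-\zeta)^\nu\big(w(w-2+2\varepsilon)\big)^{-\beta}\sigma_j .$$
By the choice of $\nu$, the resulting bound on $z_j/z_{l+1}$ tends to zero as $\beta\to\infty$. This proves (13).

**Step 3: conservation of flow.** Let $\mu_j$ be the mass of $P_t$ on jumps of level $j$, and let $b_j$ be its backward part. Put $S_j=\sum_{l\ge j}2^lb_l$.

Since $r=c$, equal masses cross each gap in the two directions. A forward jump of level $l$ crosses the gap of one level-$l$ block. A backward jump of level $j$ crosses at most $2^{j-l}$ such gaps, and none if $j<l$. Hence
$$\mu_l\le2^{1-l}S_l,$$
and summing over $l$ gives $S_0\ge1/4$.

Multiply (13) by the factor that turns $z_j$ into mass of $P_t$, and sum over sources. Since $S_j$ is nonincreasing, we obtain
$$S_j-S_{j+1}\le2^{\nu+3}\eta\,S_{(j-\nu-1)_+}+C_\beta2^{j+1-k}S_j .$$

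Fix $\alpha\in(0,1)$. For all large $\beta$, we have $2^{\nu+3}\eta\,\alpha^{-\nu-1}\le(1-\alpha)/2$. For each such $\beta$, choose $k_0\ge1$ with $C_\beta2^{1-k_0}\le(1-\alpha)/2$. Induction on $j$ now gives $S_{j+1}\ge\alpha S_j$ for $j\le k-k_0$.

For $j=k-k_0\ge1$, it follows that
$$\langle P_t,M\rangle\ge\sum_{l\ge j}b_l(w-2)w^{l-1}\ge\frac{w-2}{w}\Big(\frac w2\Big)^jS_j\ge\frac{w-2}{4w}\Big(\frac{\alpha w}2\Big)^{k-k_0}.$$
Recall that $d_M(r,c)\le1$, and that $R_t(n)$ is nondecreasing in $n$. Taking $w$ close to $\omega$ and $\alpha$ close to 1 completes the proof. ∎

### Proof of Proposition 2

Take a positive instance of size $n$ whose plateau ratio exceeds $R$, and call its optimum $d_0$. By continuity, there is $\tau_0>0$ such that its cost exceeds $Rd_0$ for every $\tau\in[0,\tau_0]$.

Multiply its masses by $\varepsilon\le1/9$. Add two points $p,q$ at distance $\tau_0$ from each other, and at a large distance $D$ from the old points. Make each of them both a source and a destination of mass $(1-\varepsilon)/2$. The new optimum is at most $\varepsilon d_0$. Write $P=P_{t,\lambda}$ for the new instance.

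Suppose first that $\tau\ge\tau_0$. Then $P_{pq}P_{qp}\ge4^{-\beta}P_{pp}P_{qq}$, and each row of this $2\times2$ block has mass at least $1/3$. So one off-diagonal entry is at least $2^{-\beta}/6$, and the cost is at least $2^{-\beta}\tau_0/6$. Fix $\varepsilon$ so small that this exceeds $R\varepsilon d_0$.

Now let $\tau\le\tau_0$. Equal masses pass between the old and new points in the two directions. For old $i,j$ and new $p',q'$,
$$P_{ip'}P_{q'j}=P_{ij}P_{q'p'}\left(\frac{(M_{ij}+\tau)(M_{q'p'}+\tau)}{(D+\tau)^2}\right)^\beta .$$
So the exchanged mass tends to zero as $D\to\infty$, uniformly in $\tau\le\tau_0$. By continuity of balancing, the old block of $P$ converges uniformly to $\varepsilon$ times the old plan. For large $D$, its cost exceeds $R\varepsilon d_0$ for all $\tau\le\tau_0$. ∎
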